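# A Short Convergence Proof for Aishima's Algorithm for Inverse Eigenvalue Problems with Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2017, Aishima gave an algorithm for inverse symmetric eigenvalue problems of order $n$ with multiple eigenvalues. For prescribed eigenvalues that are not all equal, he proved quadratic convergence under a condition on a single iterate: the Jacobian at the nearest exact eigenvector matrix is nonsingular, and the error lies within an explicit radius. We give a short, self-contained proof of this theorem. It consists of one residual identity and an induction that keeps the iterates in a fixed ball. It needs no polar decomposition and no recurrence for the condition numbers of the Jacobians. The admissible radius grows by a factor of at least $\sqrt n$, and the quadratic estimate holds at every step from that iterate on.

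## 1 Introduction

Consider the affine family

$$A(\boldsymbol c):=A_0+B(\boldsymbol c),\qquad B(\boldsymbol c):=c_1A_1+\cdots+c_nA_n\qquad(\boldsymbol c\in\mathbb R^n),$$

where the matrices $A_j\in\mathbb R^{n\times n}$ are symmetric. Given $\Lambda^*=\operatorname{diag}(\lambda_1^*,\dots,\lambda_n^*)$ with $\lambda_1^*\le\cdots\le\lambda_n^*$, the inverse eigenvalue problem asks for a vector $\boldsymbol c^*$ such that $A(\boldsymbol c^*)$ has these eigenvalues. We assume that a solution $\boldsymbol c^*$ exists and keep it fixed. We also assume $\lambda_1^*<\lambda_n^*$, so that $n\ge2$ and we can define

$$\delta:=\min_{\lambda_i^*\ne\lambda_j^*}|\lambda_i^*-\lambda_j^*|,\qquad \kappa:=\frac{\lambda_n^*-\lambda_1^*}{\delta}\ge1 .$$

The theorem of Aishima discussed below is stated in terms of $\delta$, so it makes the same assumption.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\operatorname{dg}(P)\in\mathbb R^n$ for the diagonal of a matrix $P$. The following inequalities are used without comment:

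$$\|P\|\le\|P\|_{\mathrm F}\le\sqrt n\|P\|,\qquad \|\operatorname{dg}(P)\|\le\|P\|_{\mathrm F},\qquad \|PQR\|_{\mathrm F}\le\|P\|\,\|Q\|_{\mathrm F}\|R\|.$$

The classical quadratically convergent methods for this problem are analyzed by Friedland, Nocedal, and Overton [5]. Aishima [1] obtained another method by linearizing the equations $X^{\mathrm T}X=I$ and $X^{\mathrm T}A(\boldsymbol c)X=\Lambda^*$, and he extended it to multiple eigenvalues in [2]. In that case the exact eigenvector matrices form a continuum, and the Jacobian is in general singular at some of them. The main theorem of [2] nevertheless guarantees quadratic convergence from a condition on one iterate. Its proof takes five lemmas and a bound on an infinite product.

Our purpose is to prove that theorem more simply. Two observations do most of the work. First, if the error after one step is estimated in the Frobenius norm, passing to the new nearest eigenvector matrix costs nothing. Second, the iterates stay in a fixed ball, on which one bound for the inverse Jacobian suffices.

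Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 compares it with earlier arguments and gives the sources of the ideas used. An example and final remarks follow in Sections 5 and 6.

## 2 The algorithm

For $X=[\boldsymbol x_1,\dots,\boldsymbol x_n]\in\mathbb R^{n\times n}$, define the Jacobian $J(X)$ by $[J(X)]_{ij}:=\boldsymbol x_i^{\mathrm T}A_j\boldsymbol x_i$. Equivalently,

$$J(X)\boldsymbol h=\operatorname{dg}\bigl(X^{\mathrm T}B(\boldsymbol h)X\bigr)\qquad(\boldsymbol h\in\mathbb R^n).\tag{1}$$

We state one step $X=X^{(k)}\mapsto(\boldsymbol c^+,X^+)=(\boldsymbol c^{(k+1)},X^{(k+1)})$ in terms of a residual.

**Algorithm 1** (Aishima [2]; one step).

1. Choose $\boldsymbol c^+$ so that $N:=X^{\mathrm T}\bigl(A(\boldsymbol c^+)X-X\Lambda^*\bigr)$ has zero diagonal.
2. For $1\le i,j\le n$, set
$$[\widetilde F]_{ij}:=\begin{cases}[X^{\mathrm T}X-I]_{ij}/2&(\lambda_i^*=\lambda_j^*),\\[2pt] [N]_{ij}/(\lambda_i^*-\lambda_j^*)&(\lambda_i^*\ne\lambda_j^*).\end{cases}$$
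3. Set $X^+:=X(I-\widetilde F)$.

This is exactly [2, Algorithm 1], since $[N]_{ij}=\boldsymbol x_i^{\mathrm T}A(\boldsymbol c^+)\boldsymbol x_j-\lambda_j^*\boldsymbol x_i^{\mathrm T}\boldsymbol x_j$. In particular, step 1 is the linear system $J(X)\boldsymbol c^+=\boldsymbol d$ with $[\boldsymbol d]_i=\lambda_i^*\boldsymbol x_i^{\mathrm T}\boldsymbol x_i-\boldsymbol x_i^{\mathrm T}A_0\boldsymbol x_i$. The step is well defined when $J(X)$ is nonsingular.

We measure the error as in [2]. Let $\mathcal X$ be the compact set of orthogonal matrices $X^*$ with $A(\boldsymbol c^*)X^*=X^*\Lambda^*$. Given $X$, choose $Y$ and define $F$ by

$$Y\in\operatorname*{arg\,min}_{X^*\in\mathcal X}\|X-X^*\|_{\mathrm F},\qquad X=Y(I+F).\tag{2}$$

Any minimizer may be taken. For $X=X^{(k)}$ we write $Y^{(k)}$ and $F^{(k)}$. Since $Y$ is orthogonal,

$$\|F\|=\|X-Y\|\le\|X-Y\|_{\mathrm F}\le\|X-X^*\|_{\mathrm F}\qquad(X^*\in\mathcal X).\tag{3}$$

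The following symmetry, observed in [2], is the first-order optimality condition for (2).

**Lemma 1.** *If $\lambda_i^*=\lambda_j^*$, then $[F]_{ij}=[F]_{ji}$.*

*Proof.* The skew-symmetric matrix $K:=\mathbf e_i\mathbf e_j^{\mathrm T}-\mathbf e_j\mathbf e_i^{\mathrm T}$ commutes with $\Lambda^*$, so $Ye^{tK}\in\mathcal X$ for all real $t$. Hence $\|X-Ye^{tK}\|_{\mathrm F}^2=\|I+F-e^{tK}\|_{\mathrm F}^2$ is minimal at $t=0$. Its derivative there is $-2([F]_{ij}-[F]_{ji})$, which must vanish. □

## 3 Convergence analysis

Fix $Z\in\mathcal X$ with $J(Z)$ nonsingular, and put

$$\alpha:=\sqrt n\,\|J(Z)^{-1}\|\Bigl(\sum_{j=1}^n\|A_j\|^2\Bigr)^{1/2},\qquad \varepsilon:=\frac1{9\sqrt n\,\kappa\,(1+\alpha)}.\tag{4}$$

These constants remain the same throughout the iteration. Since $9\sqrt2>12$, we have

$$(1+\alpha)\varepsilon\le1/12.\tag{5}$$

We first bound the Jacobian on a ball around $Z$.

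**Lemma 2.** *If $\|X-Z\|\le3\varepsilon$, then*

$$\|B(\boldsymbol h)\|_{\mathrm F}\le\alpha\|J(Z)\boldsymbol h\|\le2\alpha\|J(X)\boldsymbol h\|\qquad(\boldsymbol h\in\mathbb R^n).\tag{6}$$

*In particular, $J(X)$ is nonsingular.*

*Proof.* Write $B=B(\boldsymbol h)$. The first inequality follows from $\|B\|_{\mathrm F}\le\sqrt n\sum_j|h_j|\|A_j\|$, the Cauchy–Schwarz inequality, and $\|\boldsymbol h\|\le\|J(Z)^{-1}\|\|J(Z)\boldsymbol h\|$.

Next, (1) and $X^{\mathrm T}BX-Z^{\mathrm T}BZ=X^{\mathrm T}B(X-Z)+(X-Z)^{\mathrm T}BZ$ give

$$\|J(X)\boldsymbol h-J(Z)\boldsymbol h\|\le3\varepsilon(2+3\varepsilon)\|B\|_{\mathrm F}\le3\varepsilon(2+3\varepsilon)\alpha\,\|J(Z)\boldsymbol h\|.$$

By (5), $3\varepsilon\alpha\le2$, so $3\varepsilon(2+3\varepsilon)\alpha\le6\varepsilon(1+\alpha)\le1/2$. The second inequality follows. □

The next lemma estimates one step of the algorithm.

**Lemma 3.** *Let $Y$ and $F$ be as in (2). If $\|X-Z\|\le3\varepsilon$ and $\|F\|\le\varepsilon$, then $X^+$ is well defined and*

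$$\|X^+-Y\|_{\mathrm F}\le\frac{\|F\|^2}{3\varepsilon}.\tag{7}$$

*Proof.* The step is well defined by Lemma 2. Put

$$\boldsymbol h:=\boldsymbol c^+-\boldsymbol c^*,\qquad C:=\Lambda^*F-F\Lambda^*,\qquad q:=\|F\|\,\|F\|_{\mathrm F}.$$

The entries of $C$ are $(\lambda_i^*-\lambda_j^*)[F]_{ij}$. Thus $\operatorname{dg}(C)=\boldsymbol 0$ and $\|F^{\mathrm T}C\|_{\mathrm F}\le\kappa\delta q$. From $A(\boldsymbol c^*)X-X\Lambda^*=YC$ and $X^{\mathrm T}Y=I+F^{\mathrm T}$ we get the identity

$$N-C=F^{\mathrm T}C+X^{\mathrm T}B(\boldsymbol h)X.\tag{8}$$

The left side has zero diagonal, so

$$\|J(X)\boldsymbol h\|=\|\operatorname{dg}(F^{\mathrm T}C)\|\le\kappa\delta q.\tag{9}$$

Now (6) gives $\|B(\boldsymbol h)\|_{\mathrm F}\le2\alpha\kappa\delta q$, and (8) gives $\|N-C\|_{\mathrm F}\le\kappa\delta(1+2\alpha\|X\|^2)q$.

By $X^{\mathrm T}X-I=F+F^{\mathrm T}+F^{\mathrm T}F$ and Lemma 1, step 2 of the algorithm reads

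$$[\widetilde F-F]_{ij}=\begin{cases}[F^{\mathrm T}F]_{ij}/2&(\lambda_i^*=\lambda_j^*),\\[2pt] [N-C]_{ij}/(\lambda_i^*-\lambda_j^*)&(\lambda_i^*\ne\lambda_j^*).\end{cases}$$

Consequently,

$$\|\widetilde F-F\|_{\mathrm F}\le\tfrac12\|F^{\mathrm T}F\|_{\mathrm F}+\delta^{-1}\|N-C\|_{\mathrm F}\le\bigl(\tfrac12+\kappa+2\kappa\alpha\|X\|^2\bigr)q.$$

Finally, $X(I-F)=Y(I-F^2)$ shows that

$$X^+-Y=X(F-\widetilde F)-YF^2.\tag{10}$$

By (5), $\|X\|\le1+\varepsilon\le13/12$, so both $\|X\|$ and $\|X\|^3$ are at most $4/3$. Using $\kappa\ge1$ and $q\le\sqrt n\|F\|^2$, we conclude that

$$\|X^+-Y\|_{\mathrm F}\le\Bigl(\tfrac43\bigl(\tfrac12+\kappa+2\kappa\alpha\bigr)+1\Bigr)q\le3\kappa(1+\alpha)q\le\frac{\|F\|^2}{3\varepsilon}.\qquad\square$$

It remains to show that the iterates do not leave the ball.

**Theorem 1.** *Let $\boldsymbol c^*$ be a solution, and let $\lambda_1^*<\lambda_n^*$. Suppose that, for some iterate $X^{(k)}$ of Algorithm 1, the matrix $J(Y^{(k)})$ is nonsingular and $\|F^{(k)}\|\le\varepsilon$, where $\alpha$ and $\varepsilon$ are given by (4) with $Z=Y^{(k)}$. Then all later iterates are well defined, and*

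$$\|F^{(m+1)}\|\le3\sqrt n\,\kappa(1+\alpha)\,\|F^{(m)}\|^2\le\tfrac13\|F^{(m)}\|\qquad(m\ge k).\tag{11}$$

*Proof.* Write $f_m:=\|F^{(m)}\|$. We show by induction on $m\ge k$ that $X^{(m)}$ is defined and

$$f_m\le\varepsilon,\qquad\|X^{(m)}-Z\|+2f_m\le3\varepsilon.\tag{12}$$

This holds for $m=k$ because $\|X^{(k)}-Z\|=f_k$. If it holds for $m$, then Lemma 3 applies, and with (3) it gives

$$f_{m+1}\le\|X^{(m+1)}-Y^{(m)}\|_{\mathrm F}\le\frac{f_m^2}{3\varepsilon}\le\frac{f_m}3 .$$

This is (11). Moreover,

$$\|X^{(m+1)}-X^{(m)}\|\le\|X^{(m+1)}-Y^{(m)}\|+f_m\le\tfrac43f_m\le2(f_m-f_{m+1}).\tag{13}$$

So neither left-hand side in (12) increases from $m$ to $m+1$, and the induction is complete. □

We now recover the main theorem of [2] with its original constants $\rho_2=3239/20700$ and $\rho_4=1.309\cdots$. The number $\alpha$ in (4) with $Z=Y^{(k)}$ is the one denoted there by $\alpha^{(k)}$.

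**Corollary 1** (Aishima [2, Theorem 1]). *Let $\boldsymbol c^*$ be a solution, and let $\lambda_1^*<\lambda_n^*$. Suppose that, for some $k$, the matrix $J(Y^{(k)})$ is nonsingular and*

$$\|F^{(k)}\|\le\frac{\delta}{18n\|\Lambda^*\|(1+\alpha)}.\tag{14}$$

*Then $\|F^{(k+\ell)}\|\le(3\rho_2)^\ell\|F^{(k)}\|$ for all $\ell\ge0$, and*

$$\limsup_{\ell\to\infty}\frac{\|F^{(k+\ell+1)}\|}{\|F^{(k+\ell)}\|^2}\le3\left(\frac{2n\|\Lambda^*\|(1+\rho_4\alpha)}{\delta}+1\right),$$

*where $0/0$ is read as $0$.*

*Proof.* Since $\kappa\le2\|\Lambda^*\|/\delta$, the right side of (14) is at most $\varepsilon/\sqrt n$, so Theorem 1 applies. The first claim follows from $1/3<3\rho_2$. The second follows from $3\sqrt n\,\kappa(1+\alpha)\le6n\|\Lambda^*\|(1+\alpha)/\delta$ and $\rho_4\ge1$. □

Under the hypotheses of Theorem 1, the iterates themselves converge. The bound (13) telescopes, so $X^{(m)}$ has a limit $X^{(\infty)}$, with $\|X^{(m)}-X^{(\infty)}\|\le2\|F^{(m)}\|$ for $m\ge k$. Since $F^{(m)}\to O$, the matrices $Y^{(m)}$ have the same limit, which therefore lies in $\mathcal X$. For the parameters, (6) and (9) give

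$$\|\boldsymbol c^{(m+1)}-\boldsymbol c^*\|\le2\sqrt n\,(\lambda_n^*-\lambda_1^*)\,\|J(Z)^{-1}\|\,\|F^{(m)}\|^2\qquad(m\ge k).$$

The proof also covers the Hermitian extension described in [2]. Let the $A_j$ be Hermitian, let $\mathcal X$ consist of unitary matrices, and replace transposes by conjugate transposes. Then $J(X)$ and $\boldsymbol d$ are real, and so is $\boldsymbol c^+$. In Lemma 1, take $K=\omega\,\mathbf e_i\mathbf e_j^{\mathrm T}-\bar\omega\,\mathbf e_j\mathbf e_i^{\mathrm T}$ with arbitrary $\omega\in\mathbb C$. This yields $[F]_{ij}=\overline{[F]_{ji}}$ whenever $\lambda_i^*=\lambda_j^*$, including $i=j$. The rest is unchanged.

## 4 Comparison with previous work

The only earlier proof of Corollary 1 known to us is the one in [2]. The error matrix (2), the constant $\alpha$, the statement of Lemma 1, and the idea of imposing a condition on a single iterate are all Aishima's. Our Lemma 2 and identity (10) are variants of (48) and (42) in [2]. The proofs differ in three places.

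*Changing the nearest eigenvector matrix.* In [2], the step is estimated in the spectral norm, whereas $Y^{(m+1)}$ is optimal in the Frobenius norm. The two are reconciled by [2, Lemma 2], which uses a polar decomposition and loses a factor of $3$. That lemma goes back to Ogita and Aishima [6], and a version of it is proved again in recent work on inverse singular value problems [3, Lemma 3.5]. Our estimate (7) has the Frobenius norm on its left side, so the defining property (3) takes the place of the lemma.

*Estimating one step.* In [2, Lemma 3], two linearized matrix equations are compared with their exact counterparts entry by entry. Here the single identity (8) does this work. Its diagonal controls $\boldsymbol c^+-\boldsymbol c^*$, and its entries with $\lambda_i^*\ne\lambda_j^*$ control the corresponding entries of $\widetilde F-F$. Bounding whole matrices also replaces the factor $n$ by $\sqrt n$. Exact residual identities are likewise used by Terao [8] to refine non-Hermitian eigendecompositions with simple eigenvalues.

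*Controlling the Jacobians.* In [2], a new constant $\alpha^{(m)}$ is attached to every $Y^{(m)}$. Lemma 4 of that paper bounds its growth, Lemma 5 shows that the error decreases faster than the admissible radius, and the final proof bounds the product of the growth factors. All of this is replaced by (12), and the Jacobians at $Y^{(m)}$ for $m>k$ never appear. Confining the iterates to a ball by summing the step lengths is a standard device for Newton-type methods with nonisolated solutions. We take it from the analysis of the Levenberg–Marquardt method by Yamashita and Fukushima [10]; see also Fan and Yuan [4].

Two other related papers address different questions. Shiroma and Yamamoto [7] use a contraction mapping to explain why the refinement method of [6] may discard some equations at multiple eigenvalues. Wang and Shen [9] prove cubic root-convergence of a two-step method for inverse eigenvalue problems with multiple eigenvalues. Our proof uses no result from any of the papers cited.

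## 5 Numerical example

The following example can be checked by hand. Let

$$n=3,\qquad A_0=\Lambda^*=\operatorname{diag}(0,0,1),\qquad A_j=\mathbf e_j\mathbf e_j^{\mathrm T}\quad(j=1,2,3),\qquad \boldsymbol c^*=\boldsymbol 0.$$

The rotation through $\pi/4$ in the first two coordinates belongs to $\mathcal X$, and its Jacobian has two equal rows. Thus no bound for the inverse Jacobian holds on all of $\mathcal X$.

At $Z=I$, however, we have $J(Z)=I$, $\alpha=3$, and $\kappa=\delta=1$. The radius in Theorem 1 is $1/(36\sqrt3)\approx0.0160$, while that in (14) is $1/216\approx0.0046$.

If $X=(1+t)I$ with $|t|<1$, then $Y=I$ and $F=tI$. The algorithm gives $\boldsymbol c^+=\boldsymbol 0$, $\widetilde F=(t+t^2/2)I$, and

$$X^+=\bigl(1-\tfrac32t^2-\tfrac12t^3\bigr)I.$$

The starting value $t=10^{-2}$ is covered by Theorem 1 but does not satisfy (14). The successive errors are approximately $1.5\times10^{-4}$, $3.4\times10^{-8}$, and $1.7\times10^{-15}$. The formula for $X^+$ also shows that the exponent $2$ in (11) cannot be raised.

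## 6 Concluding remarks

Aishima's convergence theorem follows from the optimality condition for the nearest eigenvector matrix, one perturbation bound for the Jacobian, and the residual identity (8). Under the same nonsingularity assumption, the argument gives a larger radius and a quadratic estimate at each step. As in [2], the result is local and concerns exact arithmetic. We have not tried to optimize the numerical constants.
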